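# SMOOTH ENDS AND CONVERGENCE OF A SMOOTHING HOMOTOPY PATH FOR $C^\infty$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Xu and Gao studied a smoothing homotopy for the nonlinear complementarity problem whose path, from almost every starting point, accumulates at solutions. We sharpen their theorem for $C^\infty$ mappings under a sign condition at infinity, without monotonicity, nondegeneracy or analyticity. For starting points outside a set of Hausdorff dimension at most $n-1$, either the path approaches no point at a rate given by a power of the homotopy parameter $\mu$, even along a subsequence, or it ends in an arc that is $C^\infty$ in a root of $\mu$. If a Hölder error bound of any exponent holds near a limit point, such a path converges unless the nearby solutions contain a smooth surface. Under the error bound, whatever the dimension of the solution set, almost every path accumulating in a fixed open dense part of that set has a smooth end.

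## 1. INTRODUCTION

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.\tag{1}$$

Its solution set $S$ is the zero set of the residual $r(x)=\|\min(x,F(x))\|$.

Homotopy methods can solve (1) without monotonicity; see Watson [14] and Xu and Dang [15]. In [5], Fan, Xu and Gao used the Chen–Harker–Kanzow–Smale function

$$\varphi(u,v,\mu)=\tfrac12\Big(u+v-\sqrt{(u-v)^2+4\mu^2}\Big)$$

and, for a starting point $a\in R^n$, the equation

$$H(x,\mu)=(1-\mu)\Theta(x,\mu)+\mu(x-a)=0,\qquad \Theta_i(x,\mu)=\varphi(x_i,F_i(x),\mu).\tag{2}$$

Let $Z_a$ be its zero set in $R^n\times(0,1]$ and $\Gamma$ the component containing $(a,1)$. Let $T$ be the set of $z$ with $(z,0)\in\overline\Gamma$. The main theorem of [5] assumes that $F$ is $C^2$ and positive at infinity. It states that, for almost all $a$, $\Gamma$ is a bounded smooth curve and $\emptyset\ne T\subset S$. It does not say whether $\Gamma$ converges, or how it ends.

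The answers to these questions that we know of, for related homotopies, need additional structure. Chow, Mallet-Paret and Yorke [4] and Billups and Watson [2] obtain finite length when the limit solution is regular. Convergence of a whole trajectory is known for monotone mappings [18] and polynomial $P_0$ mappings [11]. Expansions in fractional powers of $\mu$, on which numerical endgames rest, are known for analytic or polynomial systems [7, 8]. Sun [10] replaces a general mapping by an analytic approximation, and Attias et al. [1] bound the conditioning and length of the path after a random perturbation of the mapping.

In this paper, neither $F$ nor (2) is changed. We take $F\in C^\infty$ and use the following condition.

**Assumption A.** Every sequence $\{x^k\}\subset R^n$ that is bounded below and has $\|x^k\|\to\infty$ contains a subsequence along which, for some $i$, $x_i^k\to+\infty$ and $F_i(x^k)\ge0$.

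We show that, for $a$ outside a set of dimension at most $n-1$, a power rate of approach to a point along one subsequence forces $\Gamma$ to converge and to have a full expansion in fractional powers of $\mu$. We then apply this under a *Hölder error bound* on an open set $U$:

$$\operatorname{dist}(x,S)^m\le C\,r(x)\quad(x\in U),\tag{3}$$

where $m\ge1$ is any integer. If $T$ meets $U$, convergence can fail only when $S\cap U$ contains a smooth surface. The solutions may be nonisolated and degenerate, and $F'$ may have any rank there. The full statement is Theorem 1.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We first record some properties of (2).

**Proposition 1.** *Let $F$ be continuous, $(x,\mu)\in Z_a$ and $\mu<1$. Put*

$$u=x+\tfrac{\mu}{1-\mu}(x-a),\qquad v=F(x)+\tfrac{\mu}{1-\mu}(x-a).$$

*Then $u,v>0$, $u_iv_i=\mu^2$, and*

$$x=(1-\mu)u+\mu a,\qquad F_i(x)/\mu=a_i-u_i+\mu/u_i.\tag{4}$$

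*Moreover:*

(i) *$F_i(x)\ge0$ implies $x_i\le|a_i|+1$, and $F_i(x)<0$ implies $x_i>a_i$;*

(ii) *$r(x)\le C\mu$ on each bounded part of $Z_a$;*

(iii) *under Assumption A, $Z_a$ is bounded.*

*Proof.* Adding a number to the first two arguments of $\varphi$ adds it to $\varphi$. Hence (2) reads $\varphi(u_i,v_i,\mu)=0$, that is, $u_i,v_i>0$ and $u_iv_i=\mu^2$. This gives (4).

If $x_i>|a_i|+1$, then $u_i\ge x_i$, and (4) gives $F_i(x)<0$. If $F_i(x)<0$, then $u_i>a_i$, so $x_i>a_i$. Part (ii) follows from (2) and $|\varphi-\min|\le\mu$. Since $x>\mu a$, the set $Z_a$ is bounded below, and (i) gives (iii). ∎

**Remark 1.** In [5], positivity at infinity is stated on $R^n_+$ but is applied on the path, which may leave $R^n_+$. Read on $R^n$, it implies Assumption A. For $a\ge0$, the proof above needs Assumption A only on $R^n_+$.

For other $a$, a condition on $R^n_+$ is not enough. The mapping $F(x)=(1+4x_2(1+x_1^2),\,1)$ is positive on $R^2_+$. If $a_1\ge0$ and $a_2\le-2$, a zero with $\mu=1/2$ would have $v_2>2$, $u_2<1/8$ and $x_2<-1/2$. Then $v_1<-1-2x_1^2+x_1<0$, so no such zero exists.

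Section 2 proves the main theorem. Section 3 gives examples concerning its sharpness.

## 2. THE HOMOTOPY PATH AND ITS CONVERGENCE

We begin with three known results. Write $B(x,\rho)$ for a closed ball. For a matrix $D$ with $n$ rows, put $\sigma(D)=\min_{\|\lambda\|=1}\|\lambda^TD\|$. Let $\mathcal N(Y,\delta)$ be the largest size of a $\delta$-separated subset of $Y$.

**Lemma 1.** (Semialgebraic sets [3, Chapters 2, 8, 9]).

(i) *If $Y\neq\emptyset$ is semialgebraic, then $\dim(\overline Y\setminus Y)<\dim Y$, and every point of $\overline Y$ is the limit of a continuous curve in $Y$.*

(ii) *Near $(z,0)$, a one-dimensional semialgebraic subset of $R^n\times(0,\infty)$ is a finite union of arcs $(Y(t),t^q)$, $t>0$, where $q\ge1$ is an integer, $Y$ is analytic at $0$ and $Y(0)=z$.*

(iii) *Let $\Omega\subset\Pi'\times R^n$ be semialgebraic, with compact fibres over a semialgebraic set $\Pi'$. After a relatively closed semialgebraic subset of smaller dimension is deleted from $\Pi'$, the following hold. The set $\Pi'$ is a $C^1$ manifold, and $\Omega$ is closed in $\Pi'\times R^n$. Also, $\Omega$ is partitioned into finitely many $C^1$ strata that project submersively to $\Pi'$, and the frontier in $\Omega$ of each stratum lies in strata of smaller dimension.*

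Part (iii) combines Hardt's triviality theorem, stratification and the semialgebraic Sard theorem.

**Lemma 2.** (Quantitative Sard theorem [16], [17, Chapter 9]). *Let $g$ map a fixed ball of $R^{n+1}$ to $R^n$, with $\|g\|_{C^k}\le M$ and $k\ge2$. For $0<\eta\le M$, the set $g(\{\sigma(Dg)\le\eta\})$ is covered by $C(M/\eta)^{n-1+2/k}$ balls of radius $\eta$. The constant depends only on $n$, $k$ and the ball.*

**Lemma 3.** (Variations [17, Chapters 3, 5]). *Let $Y$ range over a semialgebraic family of compact subsets of $R^n$. Let $V_i(Y)$ be the integral, over affine planes of codimension $i$, of the number of components of the section of $Y$. Uniformly in the family, $V_i(Y)\le C\rho^i$ if $Y$ lies in a ball of radius $\rho$, and*

$$c\sum_{i=0}^nV_i(Y)\delta^{-i}\le\mathcal N(Y,\delta)\le C\sum_{i=0}^nV_i(Y)\delta^{-i}.$$

The lower estimate follows from the first assertion: cover $Y$ by $\mathcal N(Y,\delta)$ balls of radius $\delta$ and use the subadditivity of $V_i$.

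For the rest of this section, $F\in C^\infty$. For $\mu>0$ set

$$A(x,\mu)=x+\frac{1-\mu}{\mu}\Theta(x,\mu),$$

so that $H=\mu(A-a)$. On bounded sets, the derivatives of $A$ of order $j$ are $O(\mu^{-j-1})$. For a polynomial mapping $P$, we write $A^P$ and $r^P$ for $A$ and $r$ with $F$ replaced by $P$. Both are semialgebraic.

**Definition 1.** A point $a$ is *admissible* if, for every $\rho>0$, there is an integer $N$ such that $\sigma(DA(x,\mu))\ge(\mu/2)^N$ for all $(x,\mu)\in Z_a$ with $\|x\|\le\rho$.

The critical values of $A$ have dimension at most $n-1$ by [6, Theorem 3.4.3]; see also [9]. The same bound holds for the larger set of inadmissible points.

**Lemma 4.** *The inadmissible points form a set of Hausdorff dimension at most $n-1$.*

*Proof.* Fix integers $\rho\ge1$, $k\ge2$ and $N>k(k+1)n$. Put $\eta_j=2^{-jN}$ and

$$E_j=A\big(\{(x,\mu):\|x\|\le\rho,\ 2^{-j}\le\mu\le1,\ \sigma(DA)\le\eta_j\}\big).$$

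Suppose that $a$ fails Definition 1 for this $\rho$. For each integer $p\ge1$ there is then a point of $Z_a$ with $\|x\|\le\rho$ and $\sigma(DA)<(\mu/2)^{pN}$. Choosing $i\ge1$ with $2^{-i}<\mu\le2^{1-i}$, we get $a\in E_{pi}$. Thus $a$ lies in infinitely many $E_j$.

Let $\chi$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. On a fixed ball, $\chi(2^j\mu)A$ has $C^k$ norm at most $C2^{j(k+1)}$. By Lemma 2, $E_j$ is covered by $C2^{j(k+1)n}\eta_j^{-(n-1+2/k)}$ balls of radius $\eta_j$. The sum of their radii to the power $n-1+3/k$ is at most $C2^{j((k+1)n-N/k)}$, which is summable in $j$.

So the points failing for $\rho$ have dimension at most $n-1+3/k$. Let $k\to\infty$ and take the union over $\rho$. ∎

The next lemma is the main step. The last substitution in its proof is the one used in Tougeron's implicit function theorem [13].

**Lemma 5.** (Smooth end). *Let $a$ be admissible. Suppose that $(x^k,\mu_k)\in Z_a$, $\mu_k\to0$ and $\|x^k-z\|\le\mu_k^\theta$, where $\theta>0$. Then there are an integer $q\ge1$, a number $\delta>0$ and $X\in C^\infty([0,\delta],R^n)$ with $X(0)=z$ such that the arc*

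$$\{(X(t),t^q):0<t\le\delta\}\tag{5}$$

*lies in $Z_a$ and contains infinitely many $(x^k,\mu_k)$.*

*Proof.* We may take $\theta\le1$ rational. All estimates are for small $\mu$. Choose an integer $N\ge1$ with $\sigma(DA(x^k,\mu_k))\ge\mu_k^N$.

Let $P$ be the Taylor polynomial of $F$ at $z$ of degree $L$. Near $z$,

$$\|A-A^P\|+\|DA-DA^P\|\le C\mu^{-2}\big(\|F-P\|+\|F'-P'\|\big).$$

Hence we can fix $L$ so large that

$$\|A-A^P\|+\|DA-DA^P\|\le\mu^{2N+13}\quad\text{when }\|x-z\|\le2\mu^\theta.\tag{6}$$

*Step 1: an approximate arc.* Put $g=A^P-a$ and $p_k=(x^k,\mu_k)$. Then $\|g(p_k)\|\le\mu_k^{2N+13}$, and $Dg(p_k)$ has a right inverse $R_k$ of norm at most $2\mu_k^{-N}$. On $B(p_k,4\mu_k^{N+13})$, the matrix $Dg$ varies by $O(\mu_k^{N+10})$. Therefore $w\mapsto w-g(p_k+R_kw)$ is a contraction of $B(0,2\mu_k^{2N+13})$ into itself. Its fixed point gives a zero $p_k'$ of $g$ with

$$\|p_k'-p_k\|\le4\mu_k^{N+13}.\tag{7}$$

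For large $k$, these zeros belong to the one-dimensional semialgebraic manifold

$$\{(x,\mu):\ \mu>0,\ A^P=a,\ \|x-z\|<2\mu^\theta,\ \sigma(DA^P)>\mu^{N+1}\}.$$

By Lemma 1(ii), after passing to a subsequence, they lie on one arc $(Y(t),t^q)$ of this manifold.

Put $y(\mu)=Y(\mu^{1/q})$. Then $\|y'(\mu)\|\le1/\mu$, so (7) gives

$$\|x^k-y(\mu_k)\|=O(\mu_k^{N+12}).\tag{8}$$

On the arc, $A^P_\mu=-A^P_xy'$. Hence $\sigma(DA^P)\le(2/\mu)\,\sigma(A^P_x)$. Together with (6), this yields

$$\sigma\big(A_x(y(\mu),\mu)\big)\ge\mu^{N+3},\qquad\|A(y(\mu),\mu)-a\|\le\mu^{2N+13}.\tag{9}$$

*Step 2: removing the singularity of the square root.* For $t>0$ define

$$G(t,\xi)=H\big(Y(t)+t^{2q}\xi,\ t^q\big).$$

Let $d_i(t,\xi)$ be the value of $x_i-F_i(x)$ at $x=Y(t)+t^{2q}\xi$. Let $e_i$ be the smaller of $q$ and the order of vanishing of $d_i(t,0)$ at $t=0$. Since $d_i(t,\xi)-d_i(t,0)$ is $t^{2q}$ times a smooth function, $d_i=t^{e_i}\tilde d_i$ with $\tilde d_i$ smooth. For $t>0$,

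$$\sqrt{d_i^2+4t^{2q}}=t^{e_i}\sqrt{\tilde d_i^{\,2}+4t^{2(q-e_i)}}.$$

The last radicand is positive at $(0,0)$. So $G$ extends to a $C^\infty$ mapping near $(0,0)$.

*Step 3: the exact arc.* Put $J(t)=G_\xi(t,0)$ and $p=q(N+6)$. Since $J=t^{3q}A_x$ for $t>0$, (9) gives

$$\|J(t)^{-1}\|\le t^{-p},\qquad G(t,0)=O(t^{2p+2}).$$

In particular, $\det J$ vanishes to finite order at $0$. By Cramer's rule, each entry of $t^pJ(t)^{-1}$ is an integer power of $t$ times a smooth function. These entries are bounded, so they extend smoothly to $t=0$.

Write $G(t,\xi)=G(t,0)+J(t)\xi+Q(t,\xi)[\xi,\xi]$ with $Q$ smooth. It follows that

$$t^{-p-1}J(t)^{-1}G(t,t^{p+1}\eta)=\eta+tW(t,\eta),$$

where $W$ is smooth near $\{0\}\times B(0,1)$. For small $|t|$, the right side has exactly one zero $\eta(t)$ in $B(0,1)$, and $\eta(t)$ is $C^\infty$. Set

$$X(t)=Y(t)+t^{2q+p+1}\eta(t).$$

For small $t>0$, this is the only zero of $H(\cdot,t^q)$ within $t^{2q+p+1}$ of $Y(t)$. Since $2q+p+1\le q(N+9)$, (8) shows that $x^k=X(\mu_k^{1/q})$ for large $k$. ∎

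We turn to the geometry of $S$. The following lemma adapts an argument of Thom [12] on zero sets that satisfy a Łojasiewicz inequality.

**Lemma 6.** *Let $U$ be open and let $S'$ be a nonempty relatively closed subset of $S\cap U$. There are an open set $U'\subset U$ meeting $S'$ and a $C^\infty$ submanifold $M\supset S'\cap U'$ of $U'$ for which one of the following holds:*

(i) *$S'\cap U'$ is open in $M$;*

(ii) *some sequence $x^k\in M\setminus S'$ tends to a point of $S'\cap U'$ and, with $\ell_k=\operatorname{dist}(x^k,S')$, satisfies*

$$\sup\{r(x):x\in M\cap B(x^k,\ell_k)\}=O(\ell_k^L)\quad\text{for every }L.$$

*Proof.* Choose a point of $S'$ at which the fewest of the $2n$ functions $x_i,F_i$ vanish. Collect those vanishing there in a vector $\Phi$. Restrict to a neighborhood on which the others are positive. There $r\le\|\Phi\|$, and $\Phi=0$ on $S'$ by minimality.

Within this neighborhood, choose $U'$ meeting $S'$ and $M\supset S'\cap U'$ with $\dim M$ as small as possible. Then all derivatives of $\Phi|_M$ vanish on $S'\cap U'$. Otherwise, in some chart, take a derivative of lowest order that does not vanish identically on $S'$. It is a first derivative of a function vanishing on $S'$. Near one of its points, $S'$ would then lie in a hypersurface of $M$, contrary to the choice of $M$.

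Suppose that (i) fails. In some chart of $M$ there is an open ball that misses $S'$ and has a boundary point $\zeta\in S'$. Let $x^k\to\zeta$ along a radius. Then $\ell_k\ge c\|x^k-\zeta\|$, and Taylor's formula for $\Phi|_M$ at $\zeta$ gives (ii). ∎

**Lemma 7.** (Existence of a surface). *Suppose that (3) holds on $U$. If a compact set $K\subset U$ satisfies $\mathcal N(S\cap K,\delta)\ge\delta^{-3/2}$ for all small $\delta$, then $S\cap U$ contains a two-dimensional $C^\infty$ submanifold.*

*Proof.* Put $\nu(x,\ell)=\mathcal N(S\cap B(x,2\ell),\ell^2)$. For an integer $d$, call $(x,\ell)$ *$d$-thick* if $\nu(x,\ell)\ge\ell^{-d+3/4}$. Let $S_d$ consist of the points of $U$ that are limits of centers of $d$-thick pairs with $\ell\to0$. It is a relatively closed subset of $S\cap U$, and it is empty for $d>n$. The estimates below are uniform for $x$ in a compact subset of $U$ and $\ell$ small.

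If $S_2$ were empty, we would have $\mathcal N(S\cap K,\ell^2)\le\ell^{-5/4}\mathcal N(S\cap K,\ell)$. Iteration would give $\mathcal N(S\cap K,\delta)\le C\delta^{-5/4}$ along a sequence $\delta\to0$, contrary to the hypothesis. So the largest $d$ with $S_d\ne\emptyset$ is at least $2$. Fix this $d$. By maximality,

$$\nu(x,\ell)<\ell^{-d-1/4}.\tag{10}$$

*Step 1: thickness passes to smaller scales.* Let $(x,\ell)$ be $d$-thick, and let $P$ be the Taylor polynomial of $F$ at $x$ of degree $5m$. The set

$$Y=\{y\in B(x,2\ell):r^P(y)\le\ell^{5m}\}$$

contains $S\cap B(x,2\ell)$. By (3), it lies within $O(\ell^5)$ of $S$.

Let $y^1,\dots,y^h$ be an $\ell^2$-separated subset of $Y$ of largest size. Then $h\ge\nu(x,\ell)$. In Lemma 3 with $\delta=\ell^2$, the terms with $i<d$ total $O(\ell^{-d+1})=o(h)$. So those with $i\ge d$ total at least $ch$. Lemma 3 with $\delta=\ell^4$ now gives $\mathcal N(Y,\ell^4)\ge ch\ell^{-2d}$. The balls $B(y^j,\ell^2)$ cover $Y$, and $Y$ is within $O(\ell^5)$ of $S$. Hence

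$$\sum_{j=1}^h\nu(y^j,\ell^2)\ge ch\,\ell^{-2d}.\tag{11}$$

Some $j$ therefore has $\nu(y^j,\ell^2)\ge c(\ell^2)^{-d}$, and this pair is again $d$-thick. Repeating the step gives a convergent sequence of centers, and we conclude that

$$\operatorname{dist}(x,S_d)\le4\ell\quad\text{for every $d$-thick pair }(x,\ell).\tag{12}$$

*Step 2: $S_d$ lies locally in no manifold of dimension less than $d$.* By Step 1, arbitrarily near any point of $S_d$ there are pairs with arbitrarily small $\ell$ and $\nu(x,\ell)\ge c\ell^{-d}$. Apply (11) to such a pair.

The terms that are not $d$-thick total at most $h\ell^{-2d+3/2}$. By (10), every term is at most $\ell^{-2d-1/2}$. Thus at least $ch\ell^{1/2}\ge c\ell^{-d+1/2}$ of the pairs $(y^j,\ell^2)$ are $d$-thick. By (12), their centers are within $4\ell^2$ of $S_d$. But only $O(\ell^{-d+1})$ points of an $\ell^2$-separated subset of $B(x,2\ell)$ can be this close to a fixed compact piece of a manifold of dimension less than $d$.

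*Step 3.* Apply Lemma 6 to $S'=S_d$. By Step 2, $\dim M\ge d$. In case (ii), put $\ell=\ell_k/5$. By (3), each point of $M\cap B(x^k,\ell)$ is within $o(\ell^2)$ of $S$. Hence $\nu(x^k,\ell)\ge c\ell^{-d}$, and (12) gives $\ell_k\le4\ell_k/5$, which is impossible. So case (i) holds, and $S$ contains a manifold of dimension at least $2$ inside $U$. ∎

**Lemma 8.** (Power rate at generic solutions). *Suppose that (3) holds on $U$. There is a relatively open dense subset $S^\circ$ of $S\cap U$ with the following property for almost all $a$. Whenever $(x^k,\mu_k)\in Z_a$ tends to $(z,0)$ with $z\in S^\circ$, we have $\|x^k-z\|=O(\mu_k^\theta)$ for some $\theta>0$.*

*Proof.* Call a relatively open subset of $S\cap U$ good if it has this property. The union of all good sets is a countable union of them, so it is good. It suffices to shrink any nonempty relatively open set $M\subset S\cap U$ to a nonempty good set.

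Apply Lemma 6 with $S'=M$. Its case (ii) contradicts (3). So we may assume that $M$ is a $C^\infty$ graph over an open subset of a $d$-dimensional coordinate subspace. Let $\Lambda$ be the complementary subspace. Near a point of $M$, every $x$ has the form

$$x=\zeta+w,\qquad\zeta\in M,\quad w\in\Lambda,\quad\|w\|\le C\operatorname{dist}(x,S).\tag{13}$$

Let $\Pi$ be the space of pairs $\pi=(\zeta,P)$, where $\zeta\in R^n$ and $P$ is a polynomial mapping of degree at most $2m$. Let $j:M\to\Pi$ send $\zeta$ to itself and the Taylor polynomial of $F$ there. With $\beta(b)=b/\sqrt{1+\|b\|^2}$, define the semialgebraic families

$$W_\pi=\big\{\big(\mu,\beta(A^P(\zeta+w,\mu))\big):0<\mu\le1,\ w\in\Lambda\big\},\qquad\Omega_\pi=\{b:(0,b)\in\overline{W_\pi}\}.$$

Each $\Omega_\pi$ is nonempty and compact. By Lemma 1(i), $\dim\Omega_\pi\le n-d$.

The function $\mu\mapsto\sup\{\operatorname{dist}(b,\Omega_\pi):(\mu,b)\in W_\pi\}$ is semialgebraic and tends to zero with $\mu$. By Lemma 1(ii), for some integer $i\geq 1$,

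$$\operatorname{dist}(b,\Omega_\pi)\le\mu^{1/i}\quad\text{whenever }(\mu,b)\in W_\pi,\ \mu\le1/i.\tag{14}$$

For fixed $i$, the parameters satisfying (14) form a semialgebraic set, hence a countable union of closed sets. By Baire's theorem, we may shrink $M$ so that one $i$ serves for all $\pi\in j(M)$.

Next choose a semialgebraic set $\Pi'$ of least dimension that contains the $j$-image of a nonempty open subset of $M$. Replace $M$ by that subset. The closure of any semialgebraic set of smaller dimension has nowhere dense preimage in $M$, so it can be avoided by shrinking $M$. We may therefore assume the conclusions of Lemma 1(iii) for

$$\Omega=\{(\pi,b):\pi\in\Pi',\ b\in\Omega_\pi\}.$$

For each stratum $\Sigma$, the set $\Sigma^*=\{(\zeta,b):\zeta\in M,\ (j(\zeta),b)\in\Sigma\}$ is a $C^1$ manifold of dimension $d+\dim\Sigma-\dim\Pi'\le n$. By Sard's theorem, for almost all $a$, $\beta(a)$ is a regular value of every projection $\Sigma^*\ni(\zeta,b)\mapsto b$. Fix such an $a$.

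Let $(x^k,\mu_k)\in Z_a$ tend to $(z,0)$ with $z\in M$, and write $x^k=\zeta^k+w^k$ as in (13). By (3) and Proposition 1(ii), $\|w^k\|=O(\mu_k^{1/m})$. Replacing $F$ by its Taylor polynomial at $\zeta^k$ therefore changes $A(x^k,\mu_k)=a$ by $O(\mu_k)$. By (14), there are $b^k\in\Omega_{j(\zeta^k)}$ with

$$\|b^k-\beta(a)\|=O(\mu_k^{1/i}).$$

Since $\Omega$ is closed, $(z,\beta(a))$ lies in some $\Sigma^*$. Regularity forces $\dim\Sigma^*=n$. Then $\Sigma$ has the largest possible dimension and is open in $\Omega$, so $(\zeta^k,b^k)\in\Sigma^*$ for large $k$. The inverse function theorem gives $\|\zeta^k-z\|\le C\|b^k-\beta(a)\|$. Thus $\|x^k-z\|=O(\mu_k^{1/i}+\mu_k^{1/m})$, and $M$ is good. ∎

**Theorem 1.** (The end of the homotopy path). *Let $F\in C^\infty(R^n,R^n)$ satisfy Assumption A. There is a set $E\subset R^n$ of Hausdorff dimension at most $n-1$ such that (i)–(iii) hold for every $a\notin E$.*

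(i) *For some $N$, $\sigma(DH)\ge(\mu/2)^N$ on $Z_a$. The path $\Gamma$ is a bounded $C^\infty$ curve along which $\mu\to0$, and $\emptyset\ne T\subset S$.*

(ii) *The following are equivalent.*

- (a) *$T$ is a single solution $x^*$, and a final part of $\Gamma$ has the form $\{(X(t),t^q):0<t\le\delta\}$, where $q\ge1$ is an integer, $X\in C^\infty([0,\delta],R^n)$ and $X(0)=x^*$.*
- (b) *There are $z\in R^n$, $\theta>0$ and points $(x^k,\mu_k)\in\Gamma$ with $\mu_k\to0$ and $\|x^k-z\|\le\mu_k^\theta$.*
- (c) *For some $\theta>0$, $\operatorname{dist}(x,T)=O(\mu^\theta)$ along $\Gamma$.*

(iii) *Suppose that (3) holds on an open set $U$ meeting $T$, and that $S\cap U$ contains no two-dimensional $C^\infty$ submanifold. Then $\Gamma$ converges to a single solution.*

*For solution sets of any dimension, the following also holds.*

(iv) *Suppose that (3) holds on an open set $U$. There is a relatively open dense set $S^\circ\subset S\cap U$, independent of $a$, such that for almost all $a$, condition (a) holds whenever $T$ meets $S^\circ$.*

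*Proof.* Let $E$ be the set of inadmissible points. Its dimension is bounded by Lemma 4.

(i) The set $Z_a$ is bounded by Proposition 1, and $DH=\mu DA$ on it. This gives the estimate. Since $H(x,1)=x-a$, the set $Z_a$ is a one-dimensional manifold whose only boundary point is $(a,1)$. Hence $\Gamma$ is diffeomorphic to $[0,\infty)$. It is bounded and closed in $R^n\times(0,1]$, so $\mu\to0$ along it and $T$ is nonempty and compact. Proposition 1(ii) gives $T\subset S$.

(ii) Clearly (a) implies (c). If (b) holds, the arc (5) of Lemma 5 is connected and meets $\Gamma$, so it lies in $\Gamma$. It corresponds to an interval of $[0,\infty)$ on which $\inf\mu=0$. This interval is unbounded, which proves (a).

Suppose that (c) holds and (b) fails. Then the closed sets

$$T_i=\{z\in T:\|x-z\|\ge\mu^{\theta/2}\text{ for all }(x,\mu)\in\Gamma\text{ with }\mu\le1/i\}$$

cover $T$. By Baire's theorem, some $T_i$ contains $T\cap B(z,2\rho)$ with $z\in T$ and $\rho>0$. There are points $(x,\mu)\in\Gamma$ with $x\in B(z,\rho)$ and $\mu$ arbitrarily small. Their nearest points in $T$ belong to $T_i$, so $\operatorname{dist}(x,T)\ge\mu^{\theta/2}$. This contradicts (c).

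(iii) Let $z\in T\cap U$ and suppose that $T\ne\{z\}$. By (ii), condition (b) fails. Take a closed cube $Q\subset U$ centered at $z$ that omits a point of $T$, and a compact neighborhood $K\subset U$ of $Q$.

The path returns arbitrarily close to $z$ and leaves $Q$ infinitely often. One face is the first exit of infinitely many such excursions. Hence there are an index $j$ and a nondegenerate interval $I$ such that, for each $s\in I$, the path meets $Q\cap\{x_j=s\}$ at arbitrarily small $\mu$.

Fix $s\in I$ and choose such points $(x^k,\mu_k)\to(z^s,0)$. Put $L=3m+1$. Since (b) fails, $\mu_k<\|x^k-z^s\|^{L+1}$ for large $k$. Thus $x^k\ne z^s$ and $r(x^k)\le C\|x^k-z^s\|^{L+1}$.

Let $P$ be the Taylor polynomial of $F$ at $z^s$ of degree $L$. The semialgebraic set

$$\{x\ne z^s:\ x_j=s,\ r^P(x)\le\|x-z^s\|^L\}$$

contains $x^k$ for large $k$. By Lemma 1(i), it contains a curve tending to $z^s$. So there is $\ell_s>0$ such that, for every $\ell\le\ell_s$, a curve in $B(z^s,\ell)\cap\{x_j=s\}$ joins the center to the boundary sphere and satisfies $r\le2\ell^L$.

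For some $i$, the set $I'=\{s\in I:\ell_s\ge1/i\}$ has positive outer measure. Let $\ell$ be small and put $\delta=\ell^3$. Then $I'$ contains at least $c/\delta$ points that are $3\delta$-separated. Each corresponding curve contains at least $c\ell/\delta$ points that are $3\delta$-separated. By (3), all these points are within $O(\ell^{L/m})=o(\delta)$ of $S$. Therefore

$$\mathcal N(S\cap K,\delta)\ge c\ell\delta^{-2}=c\delta^{-5/3}$$

for all small $\delta$. Lemma 7 now gives a surface in $S\cap U$, contrary to the hypothesis.

(iv) Take $S^\circ$ from Lemma 8. For almost all $a$, a point of $T\cap S^\circ$ yields (b), and hence (a). ∎

**Remark 2.** Under (a), the path has finite length, its final part has no turning points, and $\|x-x^*\|=O(\mu^{1/q})$. Polynomial extrapolation to $0$ from the values $X(t),X(t/2),\dots,X(t/2^{p-1})$ gives $x^*$ with error $O(t^p)$, for every $p$. If $a\notin E$ and $T$ contains an isolated solution near which (3) holds, then (b) follows from Proposition 1(ii), so (a) holds.

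Assumption A is used only for boundedness. Parts (ii)–(iv) therefore hold without it whenever $\Gamma$ is bounded.

## 3. EXAMPLES

All the mappings below satisfy Assumption A. We use the $C^\infty$ functions

$$f_1(s)=se^{-1/s^2},\qquad f_2(s)=(2+\sin(1/s))f_1(s),\qquad f_1(0)=f_2(0)=0.$$

In Examples 3.2–3.4, $a$ is any regular value of $A$ in $(1,2)^n$. Almost every point of this cube is such a value. By (4), if $\Gamma$ converges to $(z,0)$ with $z>0$, then

$$-F(x)/\mu\to z-a.\tag{15}$$

**Example 3.1.** (The dimension $n-1$ is attained). Let $F(x)=(f(x_1),1,\dots,1)$ and $a_1=0$. For $x_1>0$ and $0<\mu<1$, the first equation of (2) is equivalent to

$$f(x_1)=g(x_1,\mu):=\frac{\mu^2(1-\mu)}{x_1}-\frac{\mu x_1}{1-\mu}.$$

The function $g(1/10,\cdot)$ has a positive maximum at some $\mu^*\in(0,1)$. Choose a smooth $f>0$ with the same value and derivative at $1/10$ as $g(\cdot,\mu^*)$. Then $H_1$ and its gradient vanish at $x_1=1/10$, $\mu=\mu^*$. Each remaining equation has a solution at $\mu^*$ by the intermediate value theorem. So Theorem 1(i) fails on the whole hyperplane $a_1=0$.

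**Example 3.2.** (Slow ends, and the need for $C^\infty$). Let $n=1$ and $F(x)=f(x-10)$, where $f$ has the sign of its argument. Then $S=\{10\}$, and (15) gives $|f(x-10)|/\mu\to10-a$.

For $f=f_1$, the path converges more slowly than every power of $\mu$, so (a)–(c) all fail.

For $f(s)=\operatorname{sign}(s)|s|^\kappa$ with irrational $\kappa>k\ge2$, the mapping is $C^k$ and $|x-10|\sim c\mu^{1/\kappa}$. Then (b) holds, but the irrational exponent excludes (a). Thus no finite order of smoothness suffices for Theorem 1(ii).

**Example 3.3.** (The error bound cannot be omitted). Let $n=2$, $s=10-x_1-x_2$ and

$$F(x)=-\big(f_1(s),f_2(s)\big).$$

Then $S$ is the segment $\{x\ge0:s=0\}$. On $\Gamma$, the equality $s=0$ would give $F=0$, hence $x_1,x_2<3$ by Proposition 1(i), a contradiction. So $s>0$, $F<0$ and $x\ge a$ on $\Gamma$, and $s\to0$.

If $\Gamma$ converged to $(z,0)$, then (15) would give

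$$\frac{2+\sin(1/s)}{3+\sin(1/s)}=\frac{F_2}{F_1+F_2}\to\frac{z_2-a_2}{10-a_1-a_2}.$$

This is impossible, because $s$ takes all small positive values on every final part of $\Gamma$.

**Example 3.4.** (A surface of solutions can prevent convergence). Let $n=3$, $s=10-x_1-x_2$, $\rho=10-x_3$ and

$$F(x)=-\rho^2\big(f_1(s),f_2(s),\rho\big).$$

Then $S=\{x\ge0:x_3=10\}$ is two-dimensional. As in Example 3.3, $s>0$, $\rho>0$ and $x\ge a$ on $\Gamma$. Near $T$ we have $\operatorname{dist}(x,S)^3=|\rho|^3\le r(x)$, so (3) holds.

Suppose that $\Gamma$ converges. By (15), $f_1(s)/\rho=F_1/F_3$ has a finite limit. Since $\rho\to0$, it follows that $s\to0$, and the contradiction of Example 3.3 applies. Hence surfaces must be excluded in Theorem 1(iii), and $S^\circ$ cannot in general be all of $S\cap U$ in Theorem 1(iv).
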